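# When Can Bounds for Standard Errors in Combined Data Be Estimated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only some covariances among empirical moments are known, the best-case and worst-case standard errors are values of semidefinite programs. We determine when these values can be estimated. First, feasible plug-in bounds are consistent at every covariance matrix with positive variances, singular ones included, if and only if each biconnected component of the graph of known covariances is a clique or a cycle. This corrects a proposition of Cha, Sasaki and Tan (2026). Second, we fix nonzero loadings and any family of sets of moments, each observed in an independent Gaussian sample of size $n$. Over positive definite covariance matrices, scaled so that the diagonal-only upper bound is at most one, the minimax absolute error is of order $n^{-1/2}$, of order $n^{-1/4}$, or equal to $1/2$ for every $n$. A combinatorial condition on the overlaps decides which. A tuning-free estimator attains the first two rates. In the third case, no estimator has smaller maximal risk than a constant.

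## 1 Introduction

An estimator that combines moments from several sources has a standard error that depends on covariances the researcher may never observe. Cocci and Plagborg-Møller (2025) compute the largest standard error compatible with the known covariances. Cha, Sasaki and Tan (2026), henceforth CST, compute the smallest, and recommend using the gap between the two to decide whether to collect more covariance information. In general, both bounds are values of semidefinite programs (SDPs).

The covariances entering these programs are themselves estimates. CST's Proposition 5.1 asserts that the plug-in lower bound is consistent for any pattern of known entries. We ask for which patterns this is true, and how accurately any procedure could estimate the bounds.

We give three answers. First, the assertion fails with four moments and a single unknown covariance, at a singular covariance matrix. Theorem 3.1 identifies exactly the patterns for which feasible plug-in bounds are always consistent.

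Second, our main result, Theorem 4.1, gives the order of the minimax risk for every fixed design of overlapping Gaussian samples. It is $n^{-1/2}$ for acyclic designs and $n^{-1/4}$ for the other members of an explicit class that we call tame. For every remaining design, the data do not reduce the maximal risk at all. The type of a design is not determined by which covariances are known. Samples on the moments $\{1,2,3\}$ and $\{1,2,4\}$ lead to the same population SDP as samples on $\{1,2,3\}$, $\{1,4\}$ and $\{2,4\}$. The first design has the parametric rate, and the second admits no uniformly consistent estimator.

Third, we measure how much near-singularity the impossibility requires. If the correlation matrix has eigenvalues at least $\lambda$, then a sample size of order $\lambda^{-2}$ suffices for any fixed accuracy in every design. This order is necessary in a design with five moments, even when no known correlation exceeds $1/2$ in absolute value.

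The closest result in econometrics is that of Voronin (2025), who shows that the value of a linear program with estimated coefficients has no uniformly consistent estimator. There the difficulty comes from estimating the constraint matrix, since the value is Lipschitz in feasible right-hand sides. Here only the right-hand side is estimated. G'Sell, Shen-Orr and Tibshirani (2013) use our Gaussian sampling scheme and propose plug-in SDP bounds. Bordino and Berrett (2024) study tests of whether overlapping covariance matrices are compatible.

In optimization, the error bounds of Sturm (2000) and the singularity degrees of Tanigawa (2017) control perturbations of a fixed completion problem. Holmes-Cerfon, Theran and Gortler (2019) obtain square-root displacement bounds for a fixed prestress stable framework. The constants in these results depend on the instance. We need uniform constants, and this leads to different classes of patterns. For example, chordal graphs have singularity degree at most one, yet our smallest counterexample is chordal. To our knowledge, neither of our classifications was previously known.

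Section 2 sets up the problem. Section 3 treats the plug-in bounds, and Section 4 classifies the designs. Section 5 constructs the estimator, and Section 6 discusses the results. The appendix contains the proofs.

## 2 The Framework

There are $p$ empirical moments with asymptotic covariance matrix $\Sigma$ and standard deviations $s_j=\Sigma_{jj}^{1/2}$. The estimator of interest has asymptotic variance $\ell'\Sigma\ell$ for a loading vector $\ell$.

A *design* is a finite family $\mathcal D$ of nonempty subsets of $\{1,\dots,p\}$ whose union is $\{1,\dots,p\}$. Repetitions are allowed. Each $D\in\mathcal D$ lists the moments whose influence functions are observed together in one sample. A set of moments is *covered* if it is contained in some $D$. The graph $G$ joins distinct $i$ and $j$ when $\{i,j\}$ is covered. The *known entries* of $\Sigma$ are its diagonal entries and those on the edges of $G$.

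Let $\mathcal S(\Sigma)$ be the set of positive semidefinite matrices with the same known entries as $\Sigma$. The best-case and worst-case asymptotic standard errors are

$$
\underline\sigma(\Sigma)=\min_{A\in\mathcal S(\Sigma)}\sqrt{\ell'A\ell}
\qquad\text{and}\qquad
\overline\sigma(\Sigma)=\max_{A\in\mathcal S(\Sigma)}\sqrt{\ell'A\ell}.
$$

We write $\beta$ for either bound, and every result holds for each of the two. Both lie between zero and the diagonal-only upper bound $\omega(\Sigma)=\sum_j|\ell_j|s_j$.

The bounds have a geometric description. Fix an infinite-dimensional separable real Hilbert space $\mathcal H$. A *realization* of $\Sigma$ is a family $v_1,\dots,v_p\in\mathcal H$ with $\langle v_i,v_j\rangle=\Sigma_{ij}$ for all known entries. The bounds are the extreme values of $|\sum_j\ell_jv_j|$ over realizations. In particular, replacing $\ell$ by $\hat\ell$ changes them by at most $\sum_j|\hat\ell_j-\ell_j|s_j$. We therefore treat $\ell$ as known when discussing rates.

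Write $\Sigma_D$ for the principal submatrix on $D$. Our lower bounds use the following sampling model.

**Assumption 1.** For each $D\in\mathcal D$, the researcher observes $n$ i.i.d. draws from $N(0,\Sigma_D)$. The samples are mutually independent.

The upper bounds need less.

**Assumption 2.** For each $D\in\mathcal D$, the researcher observes $n$ i.i.d. copies of a mean-zero vector $X_D$ with covariance $\Sigma_D$, and $E(x'X_D)^4\le\kappa\,(x'\Sigma_Dx)^2$ for all $x$. Dependence across samples is unrestricted.

Assumption 1 implies Assumption 2 with $\kappa=3$. Throughout, $C$ and $c$ denote positive constants that depend only on $\mathcal D$ and $\kappa$ and may change from line to line.

## 3 Consistency of the Plug-in Bounds

Estimated entries need not have a positive semidefinite completion. We set that difficulty aside, because consistency can fail even when the estimated program is feasible.

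**Example 1.** Let $p=4$, with every entry known except $\Sigma_{34}$. This graph is called the *diamond*. Put $\ell=(0,0,\frac12,\frac12)'$. For orthonormal $e,f$ and $\varsigma=\pm1$, take the Gram matrix of

$$
f,\qquad f\cos t+e\sin t,\qquad e,\qquad \varsigma e .
$$

If $0<t<\pi/2$, every realization satisfies $v_3=(v_2-v_1\cos t)/\sin t=\varsigma v_4$. Both bounds then equal $(1+\varsigma)/2$. If $t=0$, then $v_3$ and $v_4$ are arbitrary unit vectors orthogonal to $v_1=v_2$, and the bounds are $0$ and $1$.

Let the true known entries be those at $t=0$, and the estimates those at $t=n^{-1/2}$. With $\varsigma=1$, the estimated lower bound is always $1$ and its target is $0$. With $\varsigma=-1$, the estimated upper bound is always $0$ and its target is $1$. ▲

The example satisfies the hypothesis of CST's Proposition 5.1 and contradicts its conclusion. Their proof replaces the known off-diagonal correlations by zeros, an operation that need not preserve positive semidefiniteness. The proposition is correct when $\Sigma$ is positive definite, as Appendix A.7 shows.

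Call the plug-in bound *always consistent on $G$* if the following holds for every $\ell$ and every $\Sigma\succeq0$ with positive diagonal. Whenever $\hat\ell\to\ell$ and the known entries of $\hat\Sigma\succeq0$ converge to those of $\Sigma$, the bound at $(\hat\Sigma,\hat\ell)$ converges to the bound at $(\Sigma,\ell)$. A *biconnected component* of $G$ is a maximal connected subgraph without a cut vertex.

**Theorem 3.1.** *The plug-in bound is always consistent on $G$ if and only if every biconnected component of $G$ is a clique or a cycle.*

See Appendix A.3 for the proof.

The condition includes the diagonal and block-diagonal patterns used in CST's applications. It fails for two samples that share two moments when neither sample contains the other. The next section determines when a better estimator can remove the instability.

## 4 Sharp Rates of Estimation

### 4.1 Three types of design

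A nonempty vertex set is *prime* if the subgraph it induces cannot be disconnected by deleting a clique, the empty clique included. The maximal prime sets are the *atoms* of $G$. They can be found in polynomial time (Leimer, 1993). The *ports* of an atom are its one-element subsets and its intersections with the other atoms. A *hole* is a chordless cycle with at least four vertices.

**Definition.** A design is *acyclic* if every atom is covered. It is *tame* if every atom $W$ has one of the following forms.

- **(a)** $W$ is a clique, and the union of any two ports of $W$ is covered.
- **(b)** $W$ is the disjoint union of a hole $H$ and a possibly empty set $K$. The set $K\cup\{i,j\}$ is covered for every edge $ij$ of $H$, and each port of $W$ contains at most one vertex of $H$.

Acyclic designs are tame. Acyclicity is the usual hypergraph notion (Beeri et al., 1983): $G$ has no hole and every clique is covered.

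### 4.2 The minimax risk

Fix $\ell$ with no zero entry, and define

$$
\Theta=\{\Sigma\succ0:\omega(\Sigma)\le1\},
\qquad
R_n=\inf_{\hat\beta}\ \sup_{\Sigma\in\Theta}E_\Sigma|\hat\beta-\beta(\Sigma)| .
$$

The infimum is over all estimators. The constant estimator $1/2$ shows that $R_n\le1/2$.

**Theorem 4.1.** *Under Assumption 1, the following hold for all $n\ge1$.*

1. *If the design is acyclic, then $cn^{-1/2}\le R_n\le Cn^{-1/2}$.*
2. *If the design is tame and not acyclic, then $cn^{-1/4}\le R_n\le Cn^{-1/4}$.*
3. *If the design is not tame, then $R_n=1/2$.*

See Appendix A.6 for the proof.

The role of the ports can be seen in Example 1. The port $\{1,2\}$ supports a contrast with very small variance, and the SDP transmits information from moment 3 to moment 4 through that contrast. A sample containing moments 1, 2 and 4 estimates the correlation of the contrast with moment 4, however small its variance is. Separate samples on $\{1,4\}$ and $\{2,4\}$ cannot do so.

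### 4.3 Illustration: combining modules of moments

Let $M_1,M_2,\dots$ be disjoint nonempty groups of moments, such as the modules of a survey.

**Example 2.** Take the three samples $M_1\cup M_2$, $M_2\cup M_3$ and $M_1\cup M_3$. There is one atom, which is an uncovered clique, and the rate is $n^{-1/4}$. Now add an outside moment $y$. If the new sample is $M_1\cup\{y\}$, the design remains tame. If it is $\{i,j,y\}$ with $i\in M_1$ and $j\in M_2$, then the port $\{i,j\}$ together with any moment of $M_3$ is uncovered, so $R_n=1/2$. ▲

**Example 3.** The chain $M_1\cup M_2,\dots,M_{m-1}\cup M_m$ is acyclic. Let $m\ge4$, and close it into a ring by adding $M_m\cup M_1$. The whole graph becomes one atom. The rate is $n^{-1/4}$ if every module is a single moment, and otherwise $R_n=1/2$. ▲

Additional covariance information always weakly narrows the population interval. These examples show that it can also make the new endpoints impossible to estimate uniformly.

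## 5 Semidefinite Program

### 5.1 A rate-optimal estimator

A sample estimates the variance of every contrast within it to small *relative* error. In a tame design, this controls the bounds without any condition on eigenvalues.

**Theorem 5.1.** *For every tame design there is $\varepsilon_0>0$ with the following property. If $A,B\succeq0$, $0\le\varepsilon\le\varepsilon_0$ and*

$$
(1-\varepsilon)A_D\preceq B_D\preceq(1+\varepsilon)A_D\qquad\text{for all }D\in\mathcal D, \tag{1}
$$

*then $|\beta(A)-\beta(B)|\le C\sqrt\varepsilon\,\omega(A)$ for every $\ell$. For an acyclic design, $\sqrt\varepsilon$ can be replaced by $\varepsilon$.*

See Appendix A.4 for the proof.

Let $\hat V_D$ be the sample second-moment matrix of sample $D$. We reconcile these matrices in relative error by solving the SDP

$$
\min_{0\le\varepsilon\le1,\ B\succeq0}\ \varepsilon
\quad\text{s.t.}\quad
(1-\varepsilon)\hat V_D\preceq B_D\preceq(1+\varepsilon)\hat V_D\quad\text{for all }D\in\mathcal D. \tag{2}
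$$

The feasible set is compact and contains $(1,0)$. Let $\hat B$ be the optimal $B$ of least Frobenius norm, and set $\hat\beta=\min\{\beta(\hat B),1\}$.

**Proposition 5.2.** *Under Assumption 2, for every $\Sigma\succeq0$ with $\omega(\Sigma)\le1$, the risk $E|\hat\beta-\beta(\Sigma)|$ is at most $Cn^{-1/2}$ in an acyclic design and at most $Cn^{-1/4}$ in a tame design.*

See Appendix A.5 for the proof.

### 5.2 A floor on the eigenvalues

For designs that are not tame, the parameter space must be restricted. For $0<\lambda\le1$, let $\Theta_\lambda$ consist of the $\Sigma\in\Theta$ whose correlation matrix has all eigenvalues at least $\lambda$.

**Proposition 5.3.**

1. *Under Assumption 2, in every design, $E|\hat\beta-\beta(\Sigma)|\le C(n\lambda^2)^{-1/4}$ for all $\Sigma\in\Theta_\lambda$.*
2. *Let $p=5$, and let $\mathcal D$ consist of all pairs except $\{4,5\}$. Under Assumption 1, the minimax risk over $\Theta_\lambda$ is at least $1/40$ whenever $n\lambda^2\le c$. This remains true if all known correlations are required to lie in $[-\frac12,\frac12]$.*

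See Appendix A.7 for the proof.

Thus it is not enough to check that the covariance matrix of each sample is well conditioned.

## 6 Summary and Discussion

Theorem 3.1 gives the exact scope of plug-in consistency for standard error bounds. Theorem 4.1 gives the best uniform accuracy that any estimator can achieve under Gaussian sampling. Its conditions involve only the design, so they can be checked before additional data are collected.

Three qualifications apply. The design is fixed, and we have not tracked how the constants grow with $p$. The $n^{-1/4}$ lower bound and the impossibility result use nearly singular covariance matrices, and Proposition 5.3 shows that this is unavoidable for the impossibility result. Finally, conservative inference remains possible in every design, since one can optimize over a confidence set for the known entries. Outside the tame class, no such outer bounds can approach the sharp bounds uniformly.

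# Appendix

## A Proofs

### A.1 Two geometric lemmas

**Lemma A.1.**

*(i) Let $U\subset\mathcal H$ be a subspace of dimension at most $p$. A linear isometry $T:U\to\mathcal H$ with $|Tx-x|\le\delta|x|$ extends to an orthogonal map $Q$ of $\mathcal H$ with $\|Q-I\|\le C\delta$.*

*(ii) If $V,\tilde V:\mathbb R^N\to\mathcal H$ have Gram matrices $\Gamma,\tilde\Gamma$, then $\|Q\tilde V-V\|\le\|\Gamma-\tilde\Gamma\|^{1/2}$ for some orthogonal $Q$.*

*Proof.* (i) Work in $U+TU$, and let $Q$ be the identity on its orthogonal complement. Extend an orthonormal basis of $U$ to one of $U+TU$, replace the initial vectors by their images under $T$, and apply Gram–Schmidt. This procedure fixes those images and is Lipschitz near orthonormal bases, which handles small $\delta$. For $\delta$ bounded away from zero, any orthogonal extension works.

(ii) Write $V=J\Gamma^{1/2}$ and $\tilde V=\tilde J\tilde\Gamma^{1/2}$ with isometries $J,\tilde J$, and choose $Q$ with $Q\tilde J=J$. Then use $\|\Gamma^{1/2}-\tilde\Gamma^{1/2}\|\le\|\Gamma-\tilde\Gamma\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1). ∎

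Write $\angle(u,v)\in[0,\pi]$ for the angle between unit vectors. Three angles $a,\theta,b$ occur between three unit vectors exactly when

$$
a\in J_\theta(b):=\big[\,|b-\theta|,\ \min\{b+\theta,\,2\pi-b-\theta\}\,\big].
$$

For fixed $\theta$, the set of such pairs $(a,b)$ is convex. We also use the cycle theorem of Barrett, Johnson and Tarazaga (1993). It says that numbers in $[0,\pi]$, at most one of which exceeds $\pi/2$, are the consecutive angles of a cyclic sequence of unit vectors if and only if the largest is at most the sum of the others.

**Lemma A.2.** *Let $3\le m\le p$ and $\varepsilon\le1$. Let $u_1,\dots,u_m$ and $u_1^*,\dots,u_m^*$ be unit vectors, indexed cyclically. Put $\theta_i=\angle(u_i^*,u_{i+1}^*)$, and suppose $|\angle(u_i,u_{i+1})-\theta_i|\le\varepsilon$ for all $i$. Then there are unit vectors $w_i$ with $\angle(w_i,w_{i+1})=\theta_i$ and $|w_i-u_i|\le C\sqrt\varepsilon$ for all $i$. The same holds for a path in place of a cycle.*

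*Proof.* Relabel so that $\theta_m$ maximizes $\min\{\theta_i,\pi-\theta_i\}$. By changing the signs of pairs $(u_i,u_i^*)$ in turn, we may assume $\theta_1,\dots,\theta_{m-1}\le\pi/2$. Put

$$
h=\max_{i<m}\theta_i,\qquad \Lambda=\sum_{i<m}\theta_i,\qquad d'=\theta_m,\qquad \eta=m\varepsilon .
$$

Then $h\le d'\le\pi-h$. Call a sequence of unit vectors with consecutive angles $\theta_1,\dots,\theta_{m-1}$ a *chain*, and call the angle between its ends its *span*. By the cycle theorem, the attainable spans form the interval $[(2h-\Lambda)_+,\min\{\Lambda,\pi\}]$. The attainable spans of a subchain also form an interval.

For $i=1,\dots,m-1$ in turn, rotate $u_{i+1},\dots,u_m$ together, in a plane containing $u_i$ and $u_{i+1}$, until $\angle(u_i,u_{i+1})=\theta_i$. Each rotation is by at most $\varepsilon$. This procedure proves the assertion for paths. For cycles, it lets us assume that $u$ is a chain whose span $d$ satisfies $|d-d'|\le\eta$. It remains to change the span to $d'$.

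If $h\le4\eta$, rotate $u^*$ so that $u_1^*=u_1$. All vectors then lie within $mh$ of $u_1$, and we take $w=u^*$. So assume $\eta<h/4$.

*Case 1: $\Lambda\ge d'+h/4$.* Both $d'+h/4$ and $d'-h/4$ are attainable, since $2h-\Lambda\le3h/4\le d'-h/4$. Let $d''$ be one of these two values such that $d'$ lies between $d$ and $d''$. Define $\tau\in[0,1]$ by

$$
\cos d'=(1-\tau)\cos d+\tau\cos d''.
$$

The sine varies by a bounded factor on $[d'-h/4,d'+h/4]$, so $\tau\le C\eta/h$.

Take a chain $x$ of span $d''$ in a subspace orthogonal to all the $u_i$. Then $\tilde w_i=\sqrt{1-\tau}\,u_i+\sqrt\tau\,x_i$ is a chain of span $d'$. Let $Q$ be the plane rotation taking $\tilde w_1$ to $u_1$, so that $\|Q-I\|\le2\sqrt\tau$. Every chain has diameter at most $mh$, and hence

$$
|Q\tilde w_i-u_i|=|Q(\tilde w_i-\tilde w_1)-(u_i-u_1)|\le Ch\sqrt\tau\le C\sqrt\eta .
$$

*Case 2: $\Lambda<d'+h/4$.* Now $d>\Lambda-h/2$ and $\Lambda<\pi-3h/4$. Choose subchains $P_1\subset\dots\subset P_{m-1}$ of $u$, where $P_1$ is a side of length $h$ and each step adds one side at an end. By the triangle inequality, their spans $a_r$ lie in $[h/2,\pi-3h/4]$.

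We choose attainable spans $a_r'$ with $|a_r'-a_r|\le\eta$, starting from $a_{m-1}'=d'$ and descending. If $\theta$ is the side added to $P_r$, let $a_r'$ be the point of $J_\theta(a_{r+1}')$ nearest to $a_r$. Since $a_r\in J_\theta(a_{r+1})$ and the endpoints of $J_\theta$ are 1-Lipschitz, $|a_r'-a_r|\le\eta$. Since $a_{r+1}'$ is attainable, $J_\theta(a_{r+1}')$ contains an attainable span of $P_r$. The point $a_r'$ lies between that span and $a_r$, so it is attainable too. In particular, $a_1'=h=a_1$.

We now show by induction that $P_r$ can be moved by at most $\delta=C\sqrt\eta$ so as to have span $a_r'$. Leave $P_1$ fixed. For the inductive step, let $x,v$ be the ends of $P_r$ and $x',v'$ their new positions. Let $y$ be the next vertex, at angle $\theta$ from $v$. Abbreviate $a=a_r$ and $b=a_{r+1}$, and likewise $a'$ and $b'$. Write

$$
x=v\cos a+e\sin a,\qquad x'=v'\cos a'+e'\sin a',\qquad
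y=v\cos\theta+(e\cos\gamma+g\sin\gamma)\sin\theta,
$$

where $(v,e,g)$ and $(v',e')$ are orthonormal and $\gamma\in[0,\pi]$. Since $\sin a\ge ch$, we have $|e'-e|\le C\delta/h$. Lemma A.1(i) gives an orthogonal $Q$ with $Qv=v'$, $Qe=e'$ and $\|Q-I\|\le C\delta/h$. Set

$$
y'=v'\cos\theta+Q(e\cos\gamma'+g\sin\gamma')\sin\theta,
$$

with $\gamma'\in[0,\pi]$ chosen so that $\angle(x',y')=b'$. This is possible because $a'\in J_\theta(b')$.

The law of cosines gives $\sin\theta\cos\gamma=F(a,b)$ and $\sin\theta\cos\gamma'=F(a',b')$, where

$$
F(a,b)=\frac{\cos b-\cos a\cos\theta}{\sin a},\qquad
\partial_aF=\cos\theta-F\cot a,\qquad
\partial_bF=-\frac{\sin b}{\sin a}.
$$

On the segment from $(a,b)$ to $(a',b')$, the triangle condition holds by convexity. There we have $|F|\le h$, $\sin b\le\sin a+h$ and $\sin a\ge ch$, so both derivatives are bounded. Thus $\sin\theta\,|\cos\gamma-\cos\gamma'|\le C\eta$.

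On $[0,\pi]$ we have $|\cos\gamma-\cos\gamma'|\ge2|\gamma-\gamma'|^2/\pi^2$, and so $\sin\theta\,|\gamma-\gamma'|\le C\sqrt\eta$. Therefore

$$
|y'-y|\le\delta+h\cdot C\delta/h+C\sqrt\eta\le C\sqrt\eta .
$$

There are fewer than $m$ steps, so the final constant depends only on $p$. ∎

### A.2 Two graph lemmas

We use two published facts.

- **Leimer (1993).** The atoms can be ordered $W_1,\dots,W_N$ so that, for each $k\ge2$, the set $W_k\cap(W_1\cup\dots\cup W_{k-1})$ is a possibly empty clique contained in one earlier atom.
- **Dirac (1961).** In a graph without holes, every minimal set separating two nonadjacent vertices is a clique. Hence an atom that is not a clique contains a hole.

Joining each atom to the earlier atom in Leimer's theorem gives a tree in which the atoms containing a given vertex form a subtree. Every edge of $G$ lies in an atom, because cliques are prime. Let $N(Y)$ denote the set of vertices outside $Y$ with a neighbor in $Y$.

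**Lemma A.3.** *Let $W$ be an atom. Its intersection with any other atom lies in $N(Y)$ for some component $Y$ of $G-W$. Moreover, $N(Y)\ne W$ for every such component.*

*Proof.* For another atom $W'$, the set $W\cap W'$ lies in the intersection of two atoms adjacent in the tree, so it is a clique. Hence $W'\setminus W$ is connected, and it is nonempty by maximality. Each $x\in W\cap W'$ has a neighbor in it, since otherwise deleting $(W\cap W')\setminus\{x\}$ would disconnect $W'$. This proves the first claim.

The atoms meeting $Y$ form a subtree that avoids $W$. So $N(Y)$ lies in the intersection of $W$ with its neighbor in the direction of that subtree. This intersection is a proper subset of $W$. ∎

Given disjoint nonempty connected sets $B_1,\dots,B_q$ of vertices, the *contraction* of $\mathcal D$ is the design on $\{1,\dots,q\}$ formed by the nonempty sets $\{k:B_k\cap D\ne\emptyset\}$, $D\in\mathcal D$. Vertices outside the $B_k$ are discarded.

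A design is a *trap* if its set of moments is $S\cup T\cup\{y,z\}$, where:

- $S\cup T$ is an uncovered clique, and neither of $S,T$ contains the other;
- $y\notin S\cup T$, and the neighborhood of $y$ is exactly $S$;
- either $T=\{z\}$, or $z\notin S\cup T\cup\{y\}$ and the neighborhood of $z$ is exactly $T$.

**Lemma A.4.**

*(i) A design that is not tame has a contraction that is a trap.*

*(ii) If a biconnected component of $G$ is neither a clique nor a cycle, then some contraction has the diamond as its graph.*

Part (ii) is known in graph theory (see, e.g., Dallard, Milanič and Štorgel, 2021). We include its short proof.

*Proof.* We begin with a claim. *Let $H$ be a hole, and let $Y$ be a connected set disjoint from $H$ with at least two neighbors in $H$. If no vertex of $Y$ is adjacent to all of $H$, then some contraction is a trap whose graph is the diamond.*

We may shrink $Y$ so that it also has a non-neighbor in $H$. Indeed, if one vertex of $Y$ has at least two neighbors in $H$, use that vertex. Otherwise, grow a connected subset of $Y$ one vertex at a time until it has exactly two.

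Let $B_3$ be a maximal arc of non-neighbors of $Y$ in $H$. The rest of $H$ is a path whose two distinct ends are neighbors of $Y$. Split it into two arcs $B_1,B_2$. Contract the three arcs, and contract $Y$ to $y$. No sample contains three vertices of a hole, so the arcs form an uncovered triangle. This is a trap with $S=\{1,2\}$ and $T=\{3\}$, which proves the claim.

(i) Suppose that no contraction is a trap, and let $W$ be an atom.

Assume first that $W$ is a clique. If (a) fails, Lemma A.3 gives an uncovered set of the form $N(Y)\cup\{x\}$ or $N(Y)\cup N(Y')$, where $x\in W$ and $Y,Y'$ are components of $G-W$.

If there is one of the first form, we may take $x\notin N(Y)$, because $N(Y)\ne W$. Contracting $Y$ to $y$ gives a trap with $S=N(Y)$ and $T=\{x\}$. Otherwise $N(Y)$ and $N(Y')$ are each covered, so neither contains the other. Contracting $Y$ to $y$ and $Y'$ to $z$ again gives a trap. Thus (a) holds.

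Assume next that $W$ contains a hole $H$. Let $K$ be the set of vertices of $G$ adjacent to all of $H$. We record three facts.

- The set $K$ is a clique. Otherwise take nonadjacent $y,z\in K$, contract $H$ into three arcs forming $S$, and put $T=\{z\}$ to get a trap.
- For every edge $ij$ of $H$, the set $K\cup\{i,j\}$ is covered. Otherwise take $S=K\cup\{j\}$ and $T=\{i\}$, and let $y$ be the other neighbor of $j$ in $H$, to get a trap.
- Each component $Y$ of $G-(H\cup K)$ has at most one neighbor in $H$, by the claim.

For such $Y$, the set $N(Y)$ is a clique separating $Y$ from $H\setminus N(Y)$. Since $W$ is prime, it misses $Y$, so $W\subset H\cup K$. The set $H\cup K$ is prime, so $W=H\cup K$. By Lemma A.3 and the third fact, every port has at most one vertex in $H$. Thus (b) holds.

(ii) Work inside the biconnected component. If it has no hole, a minimal separator of two nonadjacent vertices is a clique with at least two vertices. Each of them has neighbors in the two components containing the separated vertices. Keeping two separator vertices and contracting those components gives the diamond.

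If it has a hole $H$, then deleting $H$ leaves a component with at least two neighbors in $H$. A vertex adjacent to all of $H$ induces a diamond with three consecutive vertices of $H$. If there is no such vertex, apply the claim. ∎

### A.3 Proof of Theorem 3.1

Suppose every biconnected component is a clique or a cycle. After absorbing the standard deviations into the loadings, it suffices to compare correlation matrices $A,B$ with $|\arccos A_{ij}-\arccos B_{ij}|\le\varepsilon$ on the edges of $G$.

Let $v$ realize $A$. On each biconnected component there is a realization of $B$ within $C\sqrt\varepsilon$ of $v$, by Lemma A.1(ii) for cliques and Lemma A.2 for cycles. Order the components so that each meets the union of its predecessors in at most one vertex. Attach them successively, matching the common vertex by a rotation within $C\sqrt\varepsilon$ of the identity. The result realizes $B$ and is within $C\sqrt\varepsilon$ of $v$. Exchanging $A$ and $B$, and using the Lipschitz dependence on $\ell$, proves continuity of both bounds.

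Conversely, take the sets $B_1,\dots,B_4$ of Lemma A.4(ii), with $B_3$ and $B_4$ nonadjacent. Give every vertex of $B_k$ the $k$th vector of Example 1, and give the remaining vertices new orthonormal vectors. Put loading $1/2$ on one vertex of $B_3$ and one of $B_4$, and zero elsewhere.

Every realization is constant on each $B_k$, because $B_k$ is connected by edges of correlation one. Every realization of the diamond also extends to $G$. The bounds therefore equal those of Example 1, and both are discontinuous. ∎

### A.4 Proof of Theorem 5.1

Assume (1) with $\varepsilon$ small, and let $v$ realize $A$. Write $v(\alpha)=\sum_j\alpha_jv_j$. Say that $w$ is *$\delta$-close to $v$ on $P$* if

$$
|w(\alpha)-v(\alpha)|\le\delta|v(\alpha)|\qquad\text{for every }\alpha\text{ supported in }P .
$$

On each atom, we construct a realization of $B$ that is close to $v$ on every port. We then glue these realizations together.

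*Covered sets.* Let $P$ be covered. By (1), there is a symmetric operator $M_P$ on the span of $(v_j)_{j\in P}$ such that

$$
\langle M_Pv(\alpha),v(\tilde\alpha)\rangle=\alpha'B\tilde\alpha,\qquad \|M_P-I\|\le\varepsilon, \tag{3}
$$

for $\alpha,\tilde\alpha$ supported in $P$. Thus $M_P^{1/2}v$ realizes $B$ on $P$ and is $\varepsilon$-close to $v$ there.

*Atoms of form (a).* Let $w$ realize $B$ on $W$. For each port, choose coefficient vectors supported in it whose images under $v$ form an orthonormal basis of the port's span. Collect all these coefficient vectors in one list.

Any two of them are supported in a common covered set. By (3), the Gram matrices of their images under $v$ and under $w$ differ entrywise by at most $\varepsilon$. By Lemma A.1(ii), after an orthogonal map is applied to $w$, corresponding images are within $C\sqrt\varepsilon$ of each other. On a port, $v(\alpha)=0$ implies $w(\alpha)=0$, again by (3). Expanding in the orthonormal basis now shows that $w$ is $C\sqrt\varepsilon$-close to $v$ on every port.

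*Atoms of form (b).* Let $U$ be the span of $(v_k)_{k\in K}$, let $\Pi$ be the orthogonal projection on $U$, and put $M=M_K$. Choose a realization $\tilde w$ of $B$ on $W$ with $\tilde w_k=M^{1/2}v_k$ for $k\in K$. These vectors span $U$. For $j\in H$, put $r_j=(I-\Pi)v_j$ and $\tilde r_j=(I-\Pi)\tilde w_j$.

Fix an edge $ij$ of $H$, and put $P=K\cup\{i,j\}$. On $K$, both $M_P^{1/2}v$ and $M^{1/2}v$ realize $B$ and are $\varepsilon$-close to $v$. Compose $M_P^{1/2}$ with the map of Lemma A.1(i) that matches them. This gives a linear map $L$ on the span of $(v_k)_{k\in P}$ such that

$$
|Lx-x|\le C\varepsilon|x|,\qquad L=M^{1/2}\text{ on }U,\qquad Lv\text{ realizes }B\text{ on }P .
$$

The vectors $Lv_j$ and $\tilde w_j$ have the same inner products with the $\tilde w_k$, $k\in K$, so $\Pi Lv_j=\Pi\tilde w_j$. The same holds for $i$. Consequently,

$$
|\Pi\tilde w_j-M^{1/2}\Pi v_j|=|\Pi Lr_j|\le C\varepsilon|r_j| . \tag{4}
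$$

Also, $(I-\Pi)Lr_i$ and $(I-\Pi)Lr_j$ have the same Gram matrix as $\tilde r_i$ and $\tilde r_j$. They differ from $r_i$ and $r_j$ by relative errors at most $C\varepsilon$. Hence $\big||\tilde r_j|-|r_j|\big|\le C\varepsilon|r_j|$. If $r_i$ and $r_j$ are nonzero, the angle between $\tilde r_i$ and $\tilde r_j$ is within $C\varepsilon$ of the angle between $r_i$ and $r_j$.

Apply Lemma A.2 in $U^\perp$ to the normalized residuals. If some $r_j$ vanish, so do the corresponding $\tilde r_j$, and we apply the lemma to the remaining paths. After restoring lengths, we obtain $r_j'\in U^\perp$ with the same lengths and consecutive inner products as the $\tilde r_j$, and with $|r_j'-r_j|\le C\sqrt\varepsilon|r_j|$.

Set $w_k=\tilde w_k$ on $K$ and $w_j=\Pi\tilde w_j+r_j'$ on $H$. This realizes $B$ on $W$. If $\alpha$ is supported in $K\cup\{j\}$, then (4) gives

$$
|w(\alpha)-v(\alpha)|\le\varepsilon|\Pi v(\alpha)|+C\sqrt\varepsilon\,|\alpha_jr_j|\le C\sqrt\varepsilon\,|v(\alpha)| .
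$$

Every port lies in such a set $K\cup\{j\}$.

*Gluing.* Put $\delta=\varepsilon$ for an acyclic design and $\delta=\sqrt\varepsilon$ otherwise. Attach the atoms in Leimer's order. The overlap of a new atom with its predecessors is a port of the new atom and of one earlier atom. On that overlap, the two realizations of $B$ have the same Gram matrix, and both are $C\delta$-close to $v$.

By Lemma A.1(i), an orthogonal $Q$ with $\|Q-I\|\le C\delta$ matches the new realization to the old one on the overlap. Apply $Q$ to the whole new atom. This preserves $C\delta$-closeness on its ports, with a larger constant.

We end with a realization $w$ of $B$. Singletons are ports, so $|w_j-v_j|\le C\delta|v_j|$ for every $j$, and $|w(\ell)-v(\ell)|\le C\delta\,\omega(A)$. Finally, (1) also holds with $A$ and $B$ exchanged and $2\varepsilon$ in place of $\varepsilon$, and $\omega(B)\le2\omega(A)$. The two comparisons give the result for both bounds. ∎

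### A.5 Proof of Proposition 5.2

The observations in sample $D$ lie almost surely in the range of $\Sigma_D$. Let $\varepsilon_n$ be the least $\varepsilon\ge0$ with $(1-\varepsilon)\Sigma_D\preceq\hat V_D\preceq(1+\varepsilon)\Sigma_D$ for all $D$. After whitening on that range, each entry of $\hat V_D-I$ has mean zero and variance at most $\kappa/n$. Bounding operator norms by Frobenius norms gives

$$
E\varepsilon_n^2\le\frac{\kappa}{n}\sum_{D\in\mathcal D}|D|^2 . \tag{5}
$$

If $\varepsilon_n\le1/2$, then $(2\varepsilon_n,\Sigma)$ is feasible in (2). Hence (1) holds with $A=\Sigma$, $B=\hat B$ and $\varepsilon=4\varepsilon_n$.

For small $\varepsilon_n$, Theorem 5.1 bounds $|\hat\beta-\beta(\Sigma)|$ by $C\varepsilon_n$ in the acyclic case and by $C\sqrt{\varepsilon_n}$ in the tame case. The same bounds hold for all other $\varepsilon_n$, because the error is at most one. Take expectations and use (5). ∎

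### A.6 Proof of Theorem 4.1

The upper bounds follow from Proposition 5.2 and the constant estimator. For the lower bounds, rescale the moments so that $\ell=(1,\dots,1)'$.

*Two reductions.* Let $\Sigma^0,\Sigma^1\succeq0$ satisfy $\omega\le1$, and let $\mathrm{TV}$ be the total variation distance between the corresponding laws of all the data. Then

$$
R_n\ge\tfrac12\,|\beta(\Sigma^0)-\beta(\Sigma^1)|\,(1-\mathrm{TV}). \tag{6}
$$

For positive definite matrices, this is Le Cam's two-point bound. In general, apply it to $(\Sigma^k+\eta I)/(1+p\sqrt\eta)^2\in\Theta$ and let $\eta\downarrow0$. Adding independent noise does not increase $\mathrm{TV}$. The bounds converge because $\mathcal S(\Sigma^k)+\eta I\subset\mathcal S(\Sigma^k+\eta I)$, while all limit points of the latter uniformly bounded sets lie in $\mathcal S(\Sigma^k)$.

It also suffices to construct the pair in a contraction. Given a Gaussian vector $\tilde X$ for the contraction, put $X_j=\tilde X_k/|B_k|$ for $j\in B_k$ and $X_j=0$ elsewhere. Every realization of its covariance is constant on each connected set $B_k$ and zero elsewhere. Both bounds and $\omega$ are therefore unchanged. The samples of $X$ are functions of those of $\tilde X$, so $\mathrm{TV}$ does not increase.

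*Part 1.* Contract to a single moment, and compare the standard deviations $1$ and $1-cn^{-1/2}$. For small $c$, Pinsker's inequality gives $\mathrm{TV}\le1/2$, and (6) applies.

*Part 2.* An uncovered atom is either an uncovered clique or contains a hole, which contracts to an uncovered triangle. We may thus assume that the graph is complete on $q$ vertices and that every sample omits a vertex.

Let $Z$ be standard Gaussian on the subspace $\{\sum_jx_j=0\}$, and let $\xi\sim N(0,1)$ be independent of it. For $0\le t\le1$, put $X_j=(Z_j+t\xi)/(2q)$. Then $\omega\le1$, and both bounds equal $t/2$.

On every proper subset of coordinates, the covariance of $Z$ is at least $I/q$, and adding $t\xi$ changes each entry by $t^2$. The Kullback–Leibler divergence between the data at $t$ and at $0$ is therefore at most $Cnt^4$. Taking $t=cn^{-1/4}$ in (6) proves the claim.

*Part 3.* By Lemma A.4(i), we may assume that the design is a trap. Choose $a\in S\setminus T$ and $b\in T\setminus S$. Let $Z$ be standard Gaussian on

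$$
U=\Big\{x\in\mathbb R^{S\cup T}:\ \sum_{j\in S}x_j=\sum_{j\in T}x_j=0\Big\},
$$

and let $\xi\sim N(0,1)$ be independent of it. Write $e_j$ for the coordinate vectors. For $\varsigma=\pm1$ and small $t>0$, define

$$
X_{S\cup T}=Z+t\xi e_a+\varsigma t^2\xi e_b,\qquad
X_y=\sum_{j\in S}X_j=t\xi,\qquad
X_z=\sum_{j\in T}X_j=\varsigma t^2\xi .
$$

These definitions agree when $T=\{z\}$.

The sets $S\cup\{y\}$, $T\cup\{z\}$ and $S\cup T$ are cliques. A linear relation supported in a clique holds in every realization, since its squared norm depends only on known entries. Hence every realization satisfies

$$
v_z=\sum_{j\in T}v_j=\varsigma t\sum_{j\in S}v_j=\varsigma t\,v_y .
$$

The variances do not depend on $\varsigma$. Fix a small $\eta>0$. Rescale the coordinates by positive constants, the same for both signs, so that $s_y=s_z=(1-\eta)/2$ and the other standard deviations sum to at most $\eta$. Both bounds are then at least $1-2\eta$ for $\varsigma=1$, and at most $\eta$ for $\varsigma=-1$.

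Rescaling does not affect total variation, so we compare the two laws of $X_D$ before rescaling. If $y\in D$, then $D\subset S\cup\{y\}$, and $X_D$ is a function of $X_S$, whose law does not depend on $\varsigma$. If $z\notin T$ and $z\in D$, then $X_D$ is a function of $X_T$, whose law does not depend on $\varsigma$ by the symmetry of $\xi$.

Any other $D$ lies in $S\cup T$ and omits some $k\in S\cup T$. For $x\in U$, replacing $Z$ by $Z+\xi x$ changes the law of $(Z,\xi)$ by at most $|x|$ in total variation. Also, $e_k$ vanishes on $D$. There are three cases.

- If $k\in S\setminus T$, then $e_a-e_k\in U$. The law of $X_D$ is within $O(t)$ of that of $(Z+\varsigma t^2\xi e_b)_D$, which does not depend on $\varsigma$.
- If $k\in T\setminus S$, then $e_b-e_k\in U$. The law of $X_D$ is within $O(t^2)$ of that of $(Z+t\xi e_a)_D$.
- If $k\in S\cap T$, then $e_a+e_b-e_k\in U$. The law of $X_D$ is within $O(t^2)$ of that of $(Z+t(1-\varsigma t)\xi e_a)_D$. This in turn is within $O(t)$ of the law of $(Z+t\xi e_a)_D$, because the laws of $(1-\varsigma t)\xi$ and $\xi$ are within $O(t)$.

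Thus $\mathrm{TV}\le Cnt$, and (6) gives $R_n\ge\frac12(1-3\eta)(1-Cnt)$. With $n$ fixed, let $t\downarrow0$ and then $\eta\downarrow0$. ∎

### A.7 Proof of Proposition 5.3

*Part 1.* Let $\Delta$ equal $\hat B-\Sigma$ on the known entries and zero elsewhere. Put $\tau=4p\varepsilon_n/\lambda$, and suppose first that $\tau\le1$. By Appendix A.5, $|\Delta_{ij}|\le4\varepsilon_ns_is_j$. Therefore

$$
\pm\Delta\preceq4p\varepsilon_n\operatorname{diag}(\Sigma)\preceq\tau\Sigma .
$$

It follows that

$$
A\in\mathcal S(\Sigma)\ \Longrightarrow\ (1-\tau)A+\tau\Sigma+\Delta\in\mathcal S(\hat B),
\qquad
A\in\mathcal S(\hat B)\ \Longrightarrow\ \frac{A+\tau\Sigma-\Delta}{1+\tau}\in\mathcal S(\Sigma).
$$

Each map changes $\ell'A\ell$ by at most $C\tau$, so $|\hat\beta-\beta(\Sigma)|\le C\sqrt\tau$. This inequality is trivial when $\tau>1$. Now apply (5).

For a fixed $\Sigma\succ0$, any consistent estimates of the known entries satisfy $\pm\Delta\preceq\tau\Sigma$ with $\tau\to0$. The same two maps thus prove CST's Proposition 5.1 in that case.

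*Part 2.* Again take $\ell=(1,\dots,1)'$. Let $Z$ be standard Gaussian on the plane $\{x_1+x_2+x_3=0\}$, and let $\xi,\xi',\zeta_4,\zeta_5$ be standard normal, all independent. Take $\varsigma=1$ for the best-case bound and $\varsigma=-1$ for the worst-case bound. For $k\in\{0,1\}$ and $0<t\le6^{-1/2}$, define

$$
X_j=Z_j+t(\xi+k\xi')\quad(j\le3),\qquad
X_4=\frac{\sqrt3\,\xi+\zeta_4}{2},\qquad
X_5=\frac{\varsigma\sqrt3\,\xi+\zeta_5}{2}.
$$

All variances lie in $[\frac23,1]$, and all known correlations lie in $[-\frac12,\frac12]$. The known entries for $k=0$ and $k=1$ differ by at most $t^2$. The Kullback–Leibler divergence of the data is thus at most $Cnt^4$. Moreover, with $\bar x=(x_1+x_2+x_3)/3$,

$$
\operatorname{Var}(x'X)\ge\sum_{j\le3}(x_j-\bar x)^2+\Big(3t\bar x+\tfrac{\sqrt3}{2}(x_4+\varsigma x_5)\Big)^2+\frac{x_4^2+x_5^2}{4}\ge\frac{t^2|x|^2}{C_1}
$$

for an absolute constant $C_1$. Take $t^2=C_1\lambda$, so that both correlation matrices have eigenvalues at least $\lambda$. If $n\lambda^2$ is small enough, then $t\le6^{-1/2}$ and $\mathrm{TV}\le1/2$.

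In any realization, let $e$ be the unit vector along $v_1+v_2+v_3$. The projections of $v_4$ and $v_5$ on the span of $v_1,v_2,v_3$ are $\rho_ke$ and $\varsigma\rho_ke$, where $\rho_0^2=3/4$ and $\rho_1^2=3/8$. The residuals have length $(1-\rho_k^2)^{1/2}$ and arbitrary directions orthogonal to that span. Hence

$$
\min|v_4+v_5|=2\rho_k\quad(\varsigma=1),\qquad
\max|v_4+v_5|=2(1-\rho_k^2)^{1/2}\quad(\varsigma=-1).
$$

In each case, the values for $k=0$ and $k=1$ differ by more than $1/2$.

Multiply $X_4,X_5$ by $1/3$ and $X_1,X_2,X_3$ by $1/100$. Both covariance matrices now belong to $\Theta_\lambda$, and their bounds differ by at least $1/6-6/100>1/10$. Le Cam's two-point bound gives a minimax risk of at least $1/40$. ∎
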